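# Auxiliary Submodular Problems of Higher Order Can Tighten the LP Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovtun's methods fix variables of a pairwise energy by minimizing an auxiliary submodular function. Shekhovtsov and Hlaváč proved, for pairwise auxiliary functions, that the resulting constraints never tighten the LP relaxation. We determine how far this extends when the energy stays pairwise and the auxiliary function may have any order.

Fix a set of candidate labels that contains the lowest label. The theorem remains true for all orders if and only if this set is an interval. For the one-vs-all method it fails already with three labels, four variables and an auxiliary function of order three.

With five labels it fails for the standard hierarchies as well. We construct energies of bounded degree on $N$ variables for which an auxiliary function, built from a matroid rank, certifies the entire optimal labeling in polynomial time. Up to level $\Omega(N)$, every optimal solution of the Sherali–Adams or Lasserre relaxation gives zero weight to the optimal label of every variable. No strictly relaxed-improving map for these relaxations eliminates a single label. Conversely, on graphs of maximum degree $d$, level $\max(r,d+1)$ captures every auxiliary function that is a sum of submodular terms of order $r\ge2$. The known relation between the one-vs-all method and truncated expansion moves holds for all orders.

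**Keywords:** energy minimization, partial optimality, persistency, autarky, submodular function, LP relaxation, Lasserre hierarchy, expansion move.

## 1 Introduction

### 1.1 Energy Minimization

Let $(\mathcal V,\mathcal E)$ be a simple graph with $N$ nodes, and let $\mathcal L=\{0,\dots,L\}^{\mathcal V}$ be the set of labelings. Throughout, the energy to be minimized is pairwise:

$$f(x)=\sum_{s\in\mathcal V}f_s(x_s)+\sum_{st\in\mathcal E}f_{st}(x_s,x_t).$$

We write $\mathbf L$ for the labeling with all components equal to $L$, and $[\,\cdot\,]$ for the indicator of a condition.

### 1.2 Autarkies

Let $\vee$ and $\wedge$ be the component-wise maximum and minimum. A labeling $y$ is a *strong autarky* if $f(x\vee y)<f(x)$ whenever $x\not\ge y$. In the notation of [1], this is the pair $(y,L)$. Every minimizer of $f$ then satisfies $x\ge y$, so the labels below $y$ may be deleted.

A function $g$ on $\mathcal L$ is *submodular* if $g(x\vee x')+g(x\wedge x')\le g(x)+g(x')$ for all $x,x'$. It has a lowest minimizer, which can be found in polynomial time from an evaluation oracle [12].

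### 1.3 Relaxations

We describe a relaxed labeling by the expectation $\tilde{\mathbb E}$ that it assigns to local functions. Each of the following relaxations minimizes $\tilde{\mathbb E}f$.

- In the *LP relaxation*, $\tilde{\mathbb E}$ is given by distributions $\mu_s$ on nodes and $\mu_{st}$ on edges with consistent marginals.
- At *Sherali–Adams level* $\ell\ge2$, it is given by consistent distributions on all sets of at most $\ell$ nodes.
- At *Lasserre level* $\ell\ge2$, it is a linear functional on sums of functions of at most $2\ell$ nodes. It satisfies $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}q^2\ge0$ for every sum $q$ of functions of at most $\ell$ nodes.

A Lasserre solution yields a Sherali–Adams solution of the same level, and the latter yields an LP solution. In each case $\mu_s(i)=\tilde{\mathbb E}[x_s=i]$ is the *weight* of label $i$ at node $s$.

Let $p(x)=(p_s(x_s))_s$ be an idempotent node-wise map. It sends a feasible $\tilde{\mathbb E}$ to the feasible functional $\varphi\mapsto\tilde{\mathbb E}(\varphi\circ p)$. The map is *strictly relaxed-improving* [4, 5] if this strictly lowers the objective whenever some label moved by $p$ has positive weight. The moved labels then have weight zero in every optimal solution of the relaxation, and they occur in no minimizer of $f$.

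A *strong LP-autarky* [1] is a labeling $y$ for which $x\mapsto x\vee y$ is strictly relaxed-improving for the LP relaxation. Deleting the labels below such a $y$ does not change the value of this relaxation.

### 1.4 Earlier Work and Results

Kovtun [2, 3] obtains strong autarkies as lowest minimizers of pairwise submodular auxiliary problems. Shekhovtsov and Hlaváč [1] proved three facts about them:

- They are LP-autarkies.
- For two labels they are dominated by the roof dual.
- For the one-vs-all method they are obeyed by all fixed points of truncated expansion moves.

Later work extended the first fact to other methods. Shekhovtsov [4] showed that dead-end elimination, the roof dual, its multi-label extension and iterative pruning all produce relaxed-improving maps. The best strictly relaxed-improving map in a large class is computed in [4, 5], and comparison theorems for higher-order energies are given in [6]. Kolmogorov [7, Theorem 11] showed that for a quadratic pseudo-Boolean function, no bisubmodular relaxation of any order is tighter than the roof dual.

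These results suggest that the order of the auxiliary function should not matter either. We show that it does, and that the second and third facts of [1] nevertheless hold for all orders.

Section 3 characterizes the sets of candidate labels for which the first fact extends, and it bounds the power of auxiliary functions of bounded order. Section 4 contains the main result, an example that defeats linearly many Lasserre levels. It uses the lower bound of Grigoriev [8] and Schoenebeck [9] for linear equations over $\mathbb F_2$. The new step is to express Gaussian elimination as an auxiliary submodular problem for a pairwise energy. Section 5 treats expansion moves.

## 2 Auxiliary Problems of Arbitrary Order

For each node fix a set of *candidate labels* $K_s\subseteq\{0,\dots,L\}$ with $0\in K_s$, and put $K=\prod_sK_s$. The following is Kovtun's condition (see [4, §4.5]), with no restriction on the form of $g$.

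**Definition 1.** A submodular function $g$ is *$K$-auxiliary* for $f$ if

$$f(x\vee k)-f(x)\le g(x\vee k)-g(x)\qquad\text{for all }x\in\mathcal L,\ k\in K.\tag{1}$$

If in addition the lowest minimizer $y$ of $g$ lies in $K$, we say that $g$ *certifies* $y$.

The one-vs-all method has $K_s=\{0,L\}$. It constructs a pairwise $g$ that satisfies (1) term by term.

**Statement 1** (Kovtun). A certified labeling is a strong autarky.

*Proof.* If $x\not\ge y$, then $x\wedge y$ is not a minimizer of $g$. Hence

$$f(x\vee y)-f(x)\le g(x\vee y)-g(x)\le g(y)-g(x\wedge y)<0.\qquad\square\tag{2}$$

The requirement $0\in K_s$ is what makes (1) a local condition. Without it, any strong autarky $y$ would be certified by $K=\{y\}$ and $g(x)=\varepsilon\sum_s\max(y_s-x_s,0)$ for small $\varepsilon>0$, and checking (1) would be the original problem. Runs of Kovtun's sequential method that end with $0\notin K_s$ are therefore outside our scope.

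Let $\Delta_{s,k}\varphi(x)$ be the change in $\varphi$ when $x_s$ is replaced by $\max(x_s,k)$. Submodularity of $g$ gives

$$\Delta_{s,k}g(x')\le\Delta_{s,k}g(x)\qquad\text{if }x'\ge x\text{ and }x'_s=x_s.\tag{3}$$

Let $x^{[s]}$ agree with $x$ on $s$ and its neighbors, and equal $L$ elsewhere.

**Statement 2.** For a submodular $g$, the following are equivalent:

1. Condition (1) holds.
2. $\Delta_{s,k}f(x)\le\Delta_{s,k}g(x)$ for all $s$, $k\in K_s$ and $x$.
3. $\Delta_{s,k}f(x)\le\Delta_{s,k}g(x^{[s]})$ for all $s$, $k\in K_s$ and $x$.

*Proof.* Item 2 is (1) for members of $K$ with at most one nonzero component. It implies (1) by raising one node at a time. Item 2 implies item 3 because $\Delta_{s,k}f(x)=\Delta_{s,k}f(x^{[s]})$. Item 3 implies item 2 by (3). $\square$

On a graph of maximum degree $d$, item 3 consists of at most $N(L+1)^{d+2}$ inequalities. Suppose that $d$ is bounded, and that $g$ is submodular by construction and can be evaluated in polynomial time. Then the whole certificate can be checked in polynomial time, whatever the order of $g$.

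## 3 LP-autarkies

### 3.1 Candidate Sets without Gaps

We use the exactness of the LP relaxation on stars, as in the analysis of dead-end elimination in [4]. Given an LP solution and a node $s$, draw $X_s$ from $\mu_s$. Draw its neighbors independently from the conditional distributions given by the $\mu_{st}$, and fix the other nodes arbitrarily. This *star labeling* $X$ has the prescribed marginals at $s$ and on all edges at $s$.

Let $\lfloor x\rfloor$ be the largest member of $K$ that is at most $x$.

**Theorem 1.** Let a $K$-auxiliary function $g$ of any order certify $y$. Suppose that $g(x)=g(\lfloor x\rfloor)$ for all $x\le y$. Then $y$ is a strong LP-autarky.

*Proof.* Fix an LP solution. Following the greedy formula for the Lovász extension [10], we raise labels in the order of their probabilities.

For each pair $(s,k)$ with $k\in K_s$ and $0<k\le y_s$, put $p(s,k)=\sum_{i<k}\mu_s(i)$. List these pairs by nondecreasing $p$, breaking ties by increasing $k$. Let the values be $p_1\le\dots\le p_m$, and put $p_0=0$. Start from $y^0=0$. If $(s,k)$ is the $j$-th pair, obtain $y^j$ from $y^{j-1}$ by setting component $s$ to $k$. Then all $y^j$ lie in $K$, and $y^m=y$. Also, $y^{j-1}_s$ is the predecessor of $k$ in $K_s$.

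Let $X$ be a star labeling at $s$, and put $u=X\vee y^{j-1}$. Step $j$ affects only the terms of $f$ at $s$. By (1) and submodularity,

$$\tilde{\mathbb E}\big(f(x\vee y^j)-f(x\vee y^{j-1})\big)=\mathbb E\big(f(u\vee y^j)-f(u)\big)\le\mathbb E\big(g(y^j)-g(u\wedge y^j)\big).$$

With probability $p_j$ we have $X_s<k$, and then $\lfloor u\wedge y^j\rfloor=y^{j-1}$. Otherwise $u\wedge y^j=y^j$. So the right side equals $p_j\big(g(y^j)-g(y^{j-1})\big)$. Summation by parts gives

$$\tilde{\mathbb E}\big(f(x\vee y)-f(x)\big)\le\sum_{j=1}^m(p_j-p_{j-1})\big(g(y)-g(y^{j-1})\big).$$

Each factor $g(y)-g(y^{j-1})$ is negative, since $y$ is the lowest minimizer. If some label below $y$ has positive weight, then $p_m>0$ and the sum is negative. $\square$

The hypothesis is automatic when every $K_s$ is an interval, and in particular for two labels. So for two labels, every certified variable is integral in all optimal LP solutions, and the roof dual dominates auxiliary problems of every order. The hypothesis also holds in the one-vs-all method if $g$ depends only on the set $\{s:x_s=L\}$.

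### 3.2 Bounded Order

**Theorem 2.** Let a $K$-auxiliary function $g=\sum_eg_e$ certify $y$, where each $g_e$ is submodular and depends on at most $r\ge2$ nodes. Let $d$ be the maximum degree of the graph of $f$. Then $x\mapsto x\vee y$ is strictly relaxed-improving at Sherali–Adams and Lasserre level $\max(r,d+1)$. If $r=2$, then $y$ is a strong LP-autarky for every $d$.

*Proof.* Pass from $x$ to $x\vee y$ one node at a time. Consider the step that raises $s$ in the current labeling $u=u(x)$, and write $\Delta=\Delta_{s,y_s}$. Statement 2 and (3) give

$$\Delta f(u)\le\sum_e\Delta g_e(u^{[s]}),\qquad \Delta g_e(u^{[s]})\le\Delta g_e(u).$$

The first inequality involves at most $d+1$ components of $x$, and each of the others at most $r$. Hence $\tilde{\mathbb E}$ preserves them, and

$$\tilde{\mathbb E}\,\Delta f(u)\le\sum_e\tilde{\mathbb E}\,\Delta g_e(u).$$

For $r=2$ the same holds for an LP solution. Extend the solution to the non-edges by product distributions, and evaluate $\Delta f\le\Delta g$ on a star labeling at $s$ in the complete graph.

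In both cases, summing over the steps gives

$$\tilde{\mathbb E}\big(f(x\vee y)-f(x)\big)\le\sum_e\tilde{\mathbb E}\big(g_e(x\vee y)-g_e(x)\big)\le g(y)-\sum_e\tilde{\mathbb E}\,g_e(x\wedge y).$$

Let $Z$ be the comonotone random labeling with marginals $\mu_s$. That is, $Z_s$ is the $\theta$-quantile of $\mu_s$ for one common uniform $\theta\in(0,1)$. Among all distributions with given node marginals, the comonotone one minimizes the expectation of every submodular function [10, 11]. Each function $x\mapsto g_e(x\wedge y)$ is submodular, so the right side is at most $g(y)-\mathbb E\,g(Z\wedge y)$. This is negative if some label below $y$ has positive weight. $\square$

### 3.3 An Example with Three Labels

By Theorems 1 and 2, tightening the LP relaxation requires at least three labels and order at least three. Both bounds are attained.

Take nodes $1,2,3,4$, labels $\{0,1,2\}$ and $K_s=\{0,2\}$. Define

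$$p_s=[x_s<2],\qquad\delta_{st}=p_sp_t[x_s\ne x_t],\qquad\eta_{st}=p_sp_t[x_s=x_t],$$

$$P_{st}=(1-p_sp_t)\,|x_s-x_t|,\qquad U_{rst}=(1-p_t)\delta_{rs}+(1-p_r)\delta_{st}+p_rp_sp_t.$$

Note that $U_{rst}\in\{0,1\}$. Put

$$\begin{aligned}
D&=\delta_{12}+\delta_{23}+\delta_{34}+\eta_{13}+\eta_{24},\\
G&=U_{123}+U_{432}-p_2p_3,\\
Q&=2(P_{12}+P_{23}+P_{13})+2(P_{23}+P_{34}+P_{24})-\tfrac12p_1.
\end{aligned}$$

The energy is $f=3D+Q$, and the auxiliary function is $g=G+Q$.

**Statement 3.** The function $g$ is a sum of submodular terms of order at most three. It is $K$-auxiliary for $f$ and certifies $\mathbf L$. The LP relaxation has value at most $-\frac12$, whereas $f(\mathbf L)=0$.

*Proof.* *Submodularity.* It suffices to check that mixed second differences, taken for unit steps at two distinct nodes, are nonpositive. If both steps are $0\to1$, the mixed differences of $U$ and $P$ are nonpositive. If at least one step is $1\to2$, that of $U$ is at most $2$, and that of the term $P$ joining the two nodes is at most $-1$. Hence $U_{rst}+2(P_{rs}+P_{st}+P_{rt})$ is submodular. So is $-p_2p_3$.

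*Condition (1).* Let $x_s<2$, and obtain $x'$ from $x$ by setting $x'_s=2$. By Statement 2 we need

$$G(x)-G(x')\le3\big(D(x)-D(x')\big).$$

Since $-1\le G\le2$, this holds if some term of $D$ at $s$ is nonzero. Assume that all these terms vanish. By the symmetry $1\leftrightarrow4$, $2\leftrightarrow3$ of $D$ and $G$, there are two cases.

- Let $s=1$. Then $\delta_{12}=\eta_{13}=0$ implies $\delta_{23}=p_2p_3$. Thus $G(x)-G(x')=p_2p_3-\delta_{23}=0$.
- Let $s=2$. Then $\delta_{23}=\eta_{24}=0$ implies $\delta_{34}=p_3p_4$. Using also $\delta_{12}=0$, we get $G(x)-G(x')=p_1p_3+p_3p_4-p_3-\delta_{34}\le0$.

*The minimizer.* We have $g(\mathbf L)=0$. If all $p_s=1$, then $g=\frac12$. If the $p_s$ are not all equal, then $Q\ge\frac32$ and $G\ge-1$, so $g\ge\frac12$.

*The relaxation.* Give weight $\frac12$ to the labels $0$ and $1$ at each node. Couple them to be equal on the edges $12,23,34$ and different on the edges $13,24$. Then $\tilde{\mathbb E}D=0$ and $\tilde{\mathbb E}Q=-\frac12$. $\square$

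**Corollary 1.** Let all nodes have the same candidate set $K_0\ni0$. If $K_0$ is an interval, then every certified labeling is a strong LP-autarky. Otherwise there are a pairwise energy on four nodes and an auxiliary function of order three whose autarky strictly increases the value of the LP relaxation.

*Proof.* The first claim follows from Theorem 1. For the second, let $a<b$ be consecutive members of $K_0$ with $b-a\ge2$. Let $\pi$ send the labels $i\le a$ to $0$, the labels $a<i<b$ to $1$, and the labels $i\ge b$ to $2$. This map commutes with $\vee$ and $\wedge$, and $\pi(K_0)=\{0,2\}$. With $f,g$ from Statement 3, the function $g\circ\pi$ is therefore auxiliary for $f\circ\pi$ and certifies $(b,b,b,b)$. Deleting the labels below $b$ raises the LP value from at most $-\frac12$ to $0$. $\square$

## 4 Autarkies beyond the Lasserre Hierarchy

In this section $L=4$ and $K_s=\{0,L\}$.

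**Theorem 3.** There is a constant $\alpha>0$ with the following property. For every sufficiently large multiple $N$ of $144$, there is a pairwise energy $f$ with $N$ nodes, five labels, maximum degree at most $9$, and costs in $\frac12\mathbb Z\cap[-1,3]$, such that:

**(a)** A $K$-auxiliary function $g$, which can be evaluated by one rank computation over $\mathbb F_2$, certifies $\mathbf L$. Hence $\mathbf L$ is the unique minimizer of $f$. Its energy is $0$.

**(b)** The LP relaxation has value $-\frac12$, and so do the Sherali–Adams and Lasserre relaxations of every level $2\le\ell\le\alpha N$. In each of them, every optimal solution gives weight $0$ to the label $L$ at every node. Some optimal solution gives weight $\frac14$ to each of the other labels at every node.

### 4.1 The Energy of a Linear System

Consider a system of equations $\sum_{v\in X_c}\zeta_v=\beta_c$ over $\mathbb F_2$, indexed by $c$, on a set $X$ of variables. Call it *suitable* if the following hold.

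- **(S1)** Every equation has two or three variables. Every variable occurs in exactly one ternary equation and at most two binary ones.
- **(S2)** The hypergraph with edges $X_c$ is connected.
- **(S3)** The system has no solution, and its homogeneous version has only the zero solution.

A *view* of a variable $v$ chooses one solution of each equation containing $v$, in such a way that all these solutions give $v$ the same value. By (S1) there are four views, two for each value of $v$.

The nodes are the pairs $s=(v,a)\in X\times\mathbb F_2$. At node $(v,a)$:

- the labels $0,1$ are the two views in which $v$ has value $a$;
- the labels $2,3$ are the other two views;
- the label $L=4$ is an extra label.

Call $s$ *present* if $x_s<L$, and *on* if $x_s<2$. Let $\operatorname{pres}(x)$ and $\operatorname{on}(x)$ count such nodes.

Put $\mathcal V_c=X_c\times\mathbb F_2$. For $s\in\mathcal V_c$, let $\pi_c(x_s)$ be the solution of $c$ chosen by the view $x_s$, and let $\pi_c(L)=L$. Fix one node $s_0$ and define

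$$f(x)=\sum_c\sum_{\{s,t\}\subseteq\mathcal V_c}[\pi_c(x_s)\ne\pi_c(x_t)]+\operatorname{on}(x)-\tfrac12\operatorname{pres}(x)-\tfrac12[x_{s_0}<L].\tag{4}$$

Each node has at most $5+2+2=9$ neighbors, and each pair of nodes lies in at most three sets $\mathcal V_c$. This gives the stated bounds on the degree and the costs. Clearly $f(\mathbf L)=0$.

Let $m_c$ be the number of present nodes in $\mathcal V_c$. The double sum in (4) equals $D(x)+C(x)$. Here $D$ counts the nonzero terms in which both nodes are present, and

$$C(x)=\sum_cm_c\,(|\mathcal V_c|-m_c).$$

### 4.2 The Auxiliary Function

In the $\mathbb F_2$-vector space with basis $\{e_v:v\in X\}\cup\{e_*\}$, define

$$z_{(v,a)}=e_v+a\,e_*,\qquad w_c=\sum_{v\in X_c}e_v+\beta_c\,e_*.$$

Call an equation $c$ *active* if all nodes of $\mathcal V_c$ are present. Put

$$\rho(x)=\operatorname{rank}\big(\{z_s:s\text{ is on}\}\cup\{w_c:c\text{ is active}\}\big),$$

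$$g(x)=\rho(x)+C(x)-\tfrac12\operatorname{pres}(x)-\tfrac12[x_{s_0}<L].$$

**Statement 4.** For a suitable system, $g$ is submodular, $K$-auxiliary for $f$, and has the unique minimizer $\mathbf L$.

*Proof.* *Submodularity.* Let $I(x)$ consist of the nodes that are on and the equations that are active. For a set $I$ of nodes and equations, let $\nu(I)$ be $|I|$ minus the rank of the corresponding vectors. This is the nullity function of a matroid, so it is nondecreasing and supermodular. Moreover,

$$I(x\vee x')=I(x)\cap I(x'),\qquad I(x\wedge x')\supseteq I(x)\cup I(x').$$

Hence $-\nu(I(x))$ is submodular in $x$. Up to unary terms,

$$g(x)=-\nu(I(x))+\sum_c\psi_c(m_c),\qquad\psi_c(m)=m(|\mathcal V_c|-m)+[m=|\mathcal V_c|].$$

The second differences of $\psi_c$ are $-2$ or $-1$. A concave function of the number of present nodes in a set is submodular, so $g$ is submodular.

*Condition (1).* We have $f-g=D+\operatorname{on}-\rho$. Let $s=(v,a)$ be present in $x$, and obtain $x'$ by setting $x'_s=L$. By Statement 2 it suffices to show that

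$$\rho(x)-\rho(x')\le[s\text{ is on in }x]+D(x)-D(x').\tag{5}$$

The vectors lost in passing from $x$ to $x'$ are $z_s$, if $s$ is on, and the $w_c$ of the active equations containing $v$. Take such an equation $c$, and put $\sigma=\pi_c(x_s)$.

Suppose first that $\pi_c(x_t)=\sigma$ for all $t\in\mathcal V_c$. Then the node $(u,\sigma_u)$ is on for every $u\in X_c$. Since $\sigma$ solves $c$,

$$w_c=\sum_{u\in X_c}z_{(u,\sigma_u)}.$$

So $w_c$ lies in the span of the vectors of the nodes that are on in $x$, and it adds nothing to the rank.

Otherwise some pair $\{s,t\}\subseteq\mathcal V_c$ contributes a term to $D(x)$ that is absent from $D(x')$. This term pays for the at most one unit of rank due to $w_c$. Different equations give different terms, and no term of $D$ increases. This proves (5).

*The minimizer.* We have $g(\mathbf L)=0$. Suppose that all nodes are present. By (S3), no nonzero linear functional vanishes on all the $w_c$. Indeed, its values on the $e_v$ would solve the system if it is $1$ on $e_*$, and the homogeneous system if it is $0$ on $e_*$. Hence $\rho=|X|+1$, and

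$$g=|X|+1-|X|-\tfrac12>0.$$

Now suppose that some nodes are present, but not all. Let $q$ be the number of equations with $0<m_c<|\mathcal V_c|$. By (S2), $q\ge1$. Since $|\mathcal V_c|\ge4$, we have $C\ge3q$.

Let $Y$ be the set of variables that have a present node, so that $\operatorname{pres}(x)\le2|Y|$. By (S3), the columns of the coefficient matrix indexed by $Y$ are linearly independent. The vectors $w_c$ of the equations meeting $Y$ therefore have rank at least $|Y|$. All but $q$ of these equations are active, so $\rho\ge|Y|-q$. Consequently,

$$g\ge(|Y|-q)+3q-|Y|-\tfrac12>0.\qquad\square$$

### 4.3 Choice of the System

We need a system that is hard for the Lasserre hierarchy and also has full column rank. To a list $(j_0,\dots,j_4)$ of indices from $\{1,\dots,n\}$ associate the row $e_{j_0}+\dots+e_{j_4}\in\mathbb F_2^n$. For a set $S$ of rows, let $a_S$ be their sum. The *weight* of a vector is its number of nonzero entries.

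**Statement 5.** There is a constant $\gamma>0$ such that, for all large $n$, one can choose $8n$ lists with the following properties.

1. The matrix $A$ of their rows has rank $n$.
2. The lists form a connected hypergraph on $\{1,\dots,n\}$.
3. If $1\le|S|\le\gamma n$, then $a_S$ has weight at least $\max(3,|S|/2)$.
4. Every list has $j_0\ne j_1$ and $j_3\ne j_4$.

*Proof.* For each index $i$ create eight lists. Each consists of its *anchor* $i$ and four independent uniform draws.

*Rank.* Fix a vector of weight $m=\varepsilon n>0$. A row anchored in its support is orthogonal to it with probability

$$\tfrac12\big(1-(1-2\varepsilon)^4\big)\le\min(4\varepsilon,\tfrac12).$$

There are $8m$ such rows, and at most $(e/\varepsilon)^m$ such vectors. So property 1 fails with probability at most

$$\sum_{m\ge1}\big((e/\varepsilon)\cdot4\varepsilon\cdot2^{-7}\big)^m=\sum_{m\ge1}(e/32)^m<0.1.$$

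*Connectivity.* A set of $m=\varepsilon n\le n/2$ indices is a component only if the $32m$ draws of its lists stay inside it. So property 2 fails with probability at most $\sum_{m\ge1}(e\,2^{-31})^m<0.1$.

*Expansion.* Fix $m\le\gamma n$ rows, where $\gamma\le\frac14$. Suppose that $R$ of their $4m$ draws repeat an earlier one. At least $4m-2R$ indices are drawn exactly once, and at most $m$ of them are anchors of these rows. The sum of the rows therefore has weight at least $3m-2R$. A weight below $m/2$ requires $R>5m/4$, which has probability at most $2^{4m}(4m/n)^{5m/4}$. There are at most $(8en/m)^m$ sets of $m$ rows. For small $\gamma$, the total failure probability is at most

$$\sum_{m\ge1}\big(512\,e\,(4\gamma)^{1/4}\big)^m\le\tfrac13.$$

*Small sets.* Let $1\le m\le4$. The probability that some $m$ lists together contain at most $(5m+2)/2$ distinct indices is

$$O\big(n^{(5m+2)/2}\,n^{-4m}\big)=O(n^{-1/2}).$$

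Outside these events, any $m\le4$ lists contain at least three indices that occur exactly once. This completes property 3. Also, each list has at least four distinct indices, so it can be reordered to satisfy property 4.

The failure probabilities sum to less than $1$ for large $n$. $\square$

Choose $b\in\mathbb F_2^{8n}$ outside the column space of $A$. We turn the system $A\xi=b$ into a suitable one. For a list $(j_0,\dots,j_4)$ with right side $\beta$, introduce nine new variables and the equations

$$u_0+u_1+t_1=0,\qquad t_1'+u_2+t_2=0,\qquad t_2'+u_3+u_4=\beta,$$

$$t_1+t_1'=0,\qquad t_2+t_2'=0.$$

Here $u_l$ is a copy of $\xi_{j_l}$. For each $i$, join all copies of $\xi_i$ in a path of equations $u+u'=0$.

Conditions (S1) and (S2) hold. The solutions of the new system correspond bijectively to those of $A\xi=b$, and the same is true of the homogeneous versions. Hence (S3) holds too. There are $72n$ variables, so $N=144n$. Statement 4 now proves part (a) of Theorem 3.

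### 4.4 Solutions of the Relaxations

The next construction is due to Grigoriev [8] and Schoenebeck [9]. We include the argument because our system is not drawn from their distributions.

Identify a set $I\subseteq\{1,\dots,n\}$ with its indicator vector, and put $\chi_I(\xi)=(-1)^{\sum_{i\in I}\xi_i}$. The degree of a function of $\xi$ is the largest $|I|$ in its expansion in the $\chi_I$.

Call $I$ *derivable* if $I=a_S$ for some set of rows with $|S|\le\gamma n/2$. By property 3, this $S$ is unique and $|S|\le2|I|$. Let $b_S$ be the sum of the corresponding entries of $b$. Define a linear functional $\mathcal F$ by

$$\mathcal F\chi_I=(-1)^{b_S}\ \text{ if }I=a_S\text{ is derivable},\qquad\mathcal F\chi_I=0\ \text{ otherwise}.$$

In particular $\mathcal F1=1$.

**Statement 6.** Let $\tau=\gamma n/16$. Then $\mathcal Fq^2\ge0$ for every $q$ of degree at most $\tau$. On any set of at most $\tau$ variables, $\mathcal F$ is a probability distribution. Under it, every equation of $A\xi=b$ whose list lies in that set holds with probability one. For large $n$, each $\xi_i$ and each $\xi_i+\xi_j$ with $i\ne j$ is unbiased.

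*Proof.* Let $I,J$ be derivable and of size at most $2\tau$. Each is a sum of at most $\gamma n/4$ rows. So $I+J$ is derivable, and $\mathcal F\chi_{I+J}=\mathcal F\chi_I\cdot\mathcal F\chi_J$.

It follows that "$I+J$ is derivable" is an equivalence relation on the sets of size at most $\tau$. The matrix $(\mathcal F\chi_{I+J})_{I,J}$ is block diagonal with respect to its classes. In the class of $I_0$, its entries are $\mathcal F\chi_{I+I_0}\cdot\mathcal F\chi_{J+I_0}$. Hence the matrix is positive semidefinite, which is the first claim.

A nonnegative function of at most $\tau$ variables is the square of such a function. This gives the local distributions. The equations hold because every row is derivable. Finally, by property 3, no set of size one or two is derivable. $\square$

*Proof of Theorem 3(b).* Given $\xi$, assign to the nine variables of each list the values

$$u_l=\xi_{j_l},\qquad t_1=t_1'=u_0+u_1,\qquad t_2=t_2'=u_0+u_1+u_2.$$

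All binary equations then hold. If $\xi$ satisfies the row of the list, its three ternary equations hold as well. In that case label both nodes of each of the nine variables by the view that these values induce. Otherwise label these nodes by $L$.

This defines a labeling $x(\xi)$ in which each component depends on at most five entries of $\xi$. By Statement 6, the functional

$$\tilde{\mathbb E}\varphi=\mathcal F\big(\varphi(x(\xi))\big)$$

is feasible at every Lasserre level $\ell\le\tau/5$. Put $\alpha=\gamma/(80\cdot144)$, so that $\tau/5=\alpha N$.

Each pairwise term of (4) involves at most two lists, and it vanishes when their rows are satisfied. Under $\tilde{\mathbb E}$ every node is present, and exactly one of the two nodes of each variable is on. Therefore

$$\tilde{\mathbb E}f=|X|-|X|-\tfrac12=-\tfrac12.$$

By Statement 6 and property 4, all nine variables of a list are unbiased. For $t_2$ and $t_2'$, use that they equal $u_3+u_4+\beta$ with probability one. A distribution on the four solutions of a ternary equation is uniform if all three variables are unbiased. So each view has weight $\frac14$.

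It remains to show that this solution is optimal and to describe all optimal solutions. Let $B_v$ be the sum of the pairwise terms between $(v,0)$ and $(v,1)$ and of the contributions of these two nodes to $\operatorname{on}-\frac12\operatorname{pres}$.

We claim that $B_v\ge0$. If the two nodes agree on the ternary equation of $v$, then either both have label $L$, or both are present and exactly one is on. In either case the unary contribution is $0$. If they disagree, the pairwise terms sum to at least $1$, and the unary contribution is at least $-1$.

Thus

$$f+\tfrac12=\sum_vB_v+(\text{terms joining nodes of different variables})+\tfrac12[x_{s_0}=L]$$

is a sum of nonnegative node and edge terms. Every relaxation under consideration therefore has value exactly $-\frac12$, and in an optimal solution each of these terms has expectation zero.

In particular, $L$ has weight zero at $s_0$. It also has equal weight at any two nodes of different variables in a common $\mathcal V_c$. By (S2), it has weight zero everywhere. $\square$

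### 4.5 Implications

By Statement 2 and [12], the certificate of Theorem 3 can be checked in polynomial time. It eliminates all $4N$ non-optimal labels.

**Corollary 2.** Let $f$ be an energy from Theorem 3, with $N$ large.

1. For each relaxation in Theorem 3(b), the identity is the only strictly relaxed-improving idempotent node-wise map.
2. If an auxiliary function certifies $\mathbf L$ and is a sum of submodular terms, then one of these terms depends on more than $\alpha N$ nodes.

*Proof.* A strictly relaxed-improving map fixes the labels $0,\dots,3$ at every node, because they have positive weight in an optimal solution. It also fixes $L$, because $\mathbf L$ minimizes $f$. This proves item 1.

For item 2, suppose that all terms have order at most $r\le\alpha N$. By Theorem 2, every optimal solution at level $\max(r,10)$ would give weight one to $L$. This contradicts Theorem 3(b). $\square$

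So the maximum strong persistency of [4, 5] is empty on these instances, even with the LP replaced by Lasserre level $\lfloor\alpha N\rfloor$. Our $g$ is a single submodular term of order $N$. Hence the dependence of the level on $r$ in Theorem 2 is optimal up to a constant factor.

## 5 Expansion Move

The expansion move [13] from $x$ towards $L$ minimizes $m(z)=f(x^z)$ over $z\in\{0,1\}^{\mathcal V}$. Here $x^z_s=L$ if $z_s=1$, and $x^z_s=x_s$ otherwise. An edge of the move energy is non-submodular when

$$\lambda_{st}=m_{st}(0,0)+m_{st}(1,1)-m_{st}(0,1)-m_{st}(1,0)>0.$$

Such edges are truncated [14] before the minimization. Let $\bar m$ be the truncation that lowers $m_{st}(0,0)$ by $\lambda_{st}$ on each of them. It is shown in [1, §4] that every truncation $m'$ in the family defined there satisfies

$$m'(z)-m'(0)\le\bar m(z)-\bar m(0)\qquad\text{for all }z.\tag{6}$$

**Theorem 4.** Let $K_s=\{0,L\}$ for all $s$, and let a $K$-auxiliary function $g$ of any order certify $y$. Then every fixed point $x$ of the expansion move algorithm, with any truncation from [1], satisfies $x\ge y$.

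*Proof.* Switch $z_s$ from $0$ to $1$. If $z_t=1$, the term $\bar m_{st}$ changes by $m_{st}(1,1)-m_{st}(0,1)$. If $z_t=0$, it changes by the larger of this number and $m_{st}(1,0)-m_{st}(0,0)$.

The maximum can be chosen independently for each neighbor $t$. So the change in $\bar m$ at $z$ equals the change in $m$ at some $z'\ge z$ with $z'_s=0$. By Statement 2 and (3), this change is

$$\Delta_{s,L}f(x^{z'})\le\Delta_{s,L}g(x^{z'})\le\Delta_{s,L}g(x^z).$$

Starting from $z=0$, switch the nodes with $y_s=L$ one at a time. The final $z$ satisfies

$$\bar m(z)-\bar m(0)\le g(x\vee y)-g(x).$$

If $x\not\ge y$, the right side is negative by (2). By (6), $z$ is then an improving move for every truncation, so $x$ is not a fixed point. $\square$

## 6 Conclusion

Of the three comparisons in [1], two hold for auxiliary functions of every order: those with the roof dual and with expansion moves. The comparison with the LP relaxation holds for every order exactly when the common candidate set has no gap. In the one-vs-all method, the auxiliary function can use the order of the labels inside the gap. With five labels, this is enough to carry out Gaussian elimination, which linearly many Lasserre levels cannot reproduce.

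Several questions remain open. With three or four labels we have shown only that the LP relaxation can be tightened, and we do not know whether some fixed level of a hierarchy suffices. Our examples are not Potts energies, and the gap between the relaxations and the optimum in Theorem 3 is an additive constant. Finally, our auxiliary functions are tailored to the examples. We give no procedure for finding a useful higher-order auxiliary function for an arbitrary energy.
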